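# THE EXACT LIMIT OF DIFFERENCE-OF-CONVEX LEARNING: SPURIOUS MINIMIZERS, SAMPLE SIZE, AND OPTIMAL PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a penalized least-squares problem can estimate a sparse vector when accuracy is required of all its d(irectional)-stationary solutions. The design is Gaussian, the sparsity $k$ is sublinear in the dimension $p$, and the optimization is over essentially all continuous penalties, with no convexity, separability, or symmetry imposed. For every bounded distribution of the nonzero magnitudes, every noise level, and all but countably many sampling ratios, the optimal error is given by the largest root of a scalar equation. No penalty avoids a local minimizer with this error, and an explicit difference-of-convex (dc) penalty has no d-stationary solution that is appreciably worse. In particular, for coefficients of unit magnitude and fewer than $(2-\varepsilon)(k+\sigma^2)\log(p/k)$ observations, every penalty has a local minimizer that is essentially no more accurate than the zero vector. The lower bound is obtained by appending one fictitious observation to the data.

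**Key words.** sparse regression, difference-of-convex programs, directional stationary points, spurious local minimizers, phase transitions

**AMS subject classifications.** 90C26, 62J07, 94A12

## 1. Introduction.

Estimating a sparse vector from few linear observations is a basic task in statistics, imaging, and machine learning. Its standard tool is the $\ell_1$-norm [17], whose performance under a Gaussian design is known precisely. Without noise, and for $k\ll p$, $\ell_1$ minimization recovers a $k$-sparse vector in $\mathbb R^p$ from about $2k\log(p/k)$ observations and fails with fewer [6]. Yet $k+1$ observations determine the vector almost surely.

Nonconvex penalties such as SCAD [7] and MCP [20] were designed to imitate the $\ell_0$-function more closely, but their global minimizers cannot be computed in general. Ahn, Pang, and Xin [1] placed these penalties, along with nonseparable ones such as $\ell_1-\ell_2$ and the exact $K$-sparsity functions, in one dc framework. They argued that a formulation should be judged by its d-stationary solutions, since these are what algorithms deliver. Their guarantees of unrestricted global optimality require a strongly convex loss. Related statistical guarantees [8, 11] require restricted strong convexity, a condition under which $\ell_1$ already performs well.

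The present paper addresses the question that this viewpoint raises. *If the penalty may be chosen freely, but every stationary solution must be accurate, what can be achieved with $n$ observations?*

We answer it exactly. Suppose that $n\sim2\alpha k\log(p/k)$, that the noise variance is asymptotic to $\sigma_0^2k$, and that the nonzero magnitudes have limiting distribution $\nu$. Let $\lambda_*$ be the largest root of
$$\alpha\lambda^2=\sigma_0^2+e(\lambda),\qquad\text{where } e(\lambda)\triangleq\int_{[0,\lambda]}t^2\,d\nu(t).$$
For all but countably many $\alpha$, the smallest squared error per nonzero coefficient that a penalty can guarantee at all its stationary solutions is $e(\lambda_*)$; see Theorem 5.1. In the noiseless case it follows that nonconvexity can lower the leading constant in the $\ell_1$ sample size if and only if $\nu$ is not a point mass.

Three earlier lower bounds are closest to ours. Celentano and Montanari [4] established a barrier for *convex* penalties when $n$, $p$, and $k$ are proportional; see [16] for other designs. Zhang, Wainwright, and Jordan [21] produced bad local minimizers for all *separable* penalties, using a specially constructed design. Gamarnik and Zadik [9] proved an overlap gap property under a Gaussian design for *one* objective, least squares over binary sparse vectors, when $n\le ck\log p$ with a small constant $c$. Our bound covers nonconvex, nonseparable penalties under the standard design, and its constant is sharp. It is also unconditional, in contrast to conclusions drawn from low-degree heuristics [2].

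The equation for $\lambda_*$ is not new: it is the fixed-point equation of Bayesian approximate message passing at sublinear sparsity [15]. Our contribution is to show that it also governs the best possible optimization landscape. Message passing plays no role in the proofs.

Several ingredients have precedents. The description of Gaussian regression through a negatively spiked covariance is used in the reductions of [3]. Proposition 3.1 is a second-moment argument in the spirit of [12, 13]. Section 4 uses the exactness of MCP as a relaxation of $\ell_0$ [14] and the idea of continuation in the threshold [19]. To our knowledge, the use of a fictitious observation to turn a landscape property into an estimator is new.

## 2. The learning problem and its local minimizers.

We observe $A\in\mathbb R^{n\times p}$ and
$$y=Ax+\sigma\xi,\qquad x=\sum_{j=1}^k a_j\mathbf e_{i_j}.$$
The entries of $A$ and $\xi$ are independent standard normal variables, and the amplitudes $a_j$ are deterministic. The positions $i_1,\dots,i_k$ are distinct, uniformly random, and independent of $(A,\xi)$. We write $\|\cdot\|$ for the Euclidean norm and put
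$$S\triangleq\{i_1,\dots,i_k\},\qquad\Lambda\triangleq\log(p/k),\qquad\mathcal E(\lambda)\triangleq\sum_{j:\,|a_j|\le\lambda}a_j^2 .$$
With the weight absorbed into the penalty, the Lagrangian problem is
$$\underset{w\in\mathcal W}{\text{minimize}}\ \ Z(w)\triangleq\frac1n\|y-Aw\|^2+P(w).\tag{1}$$
The pair $(\mathcal W,P)$ is deterministic. It may depend in any way on $n$, $p$, $\sigma$, and the amplitudes. We assume only the following.

**(A)** The set $\mathcal W$ is nonempty, closed, and locally connected, and $P$ is continuous and bounded below on it. Moreover, either (i) the sublevel sets of $P$ in $\mathcal W$ are compact, or (ii) $\mathcal W$ is a finite union of polyhedra on each of which $P$ is concave.

A weighted $\ell_1$-norm minus a convex function is concave on each orthant. Thus (ii) includes every sparsity function analyzed in [1], over any polyhedron.

### 2.1. Constrained formulations.

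Minimizing the loss subject to $P(w)\le\beta$ is an instance of (1) with zero penalty. It satisfies (A) if its feasible set is a finite union of polyhedra, as in best subset selection, or is compact and semialgebraic. We also treat
$$\underset{w\in\mathbb R^p}{\text{minimize}}\ \ P(w)\quad\text{subject to}\quad\|y-Aw\|\le R,\tag{2}$$
where $R\ge0$ is deterministic and (A) holds with $\mathcal W=\mathbb R^p$. For either problem, $\mathcal F$ denotes the feasible set and $Z$ the objective, extended by $+\infty$ outside $\mathcal F$.

### 2.2. Stationary solutions.

When $\mathcal F$ is convex and $P$ is dc, a point $w\in\mathcal F$ is d-stationary if $Z'(w;w'-w)\ge0$ for all $w'\in\mathcal F$. Every local minimizer is d-stationary. Our lower bound produces local minimizers, while our upper bound controls all d-stationary solutions. Assumption (A) is needed for the following existence result.

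**PROPOSITION 2.1.** *Assume* (A).

(a) *If $\mathcal U$ is a finite union of polyhedra that meets $\mathcal F$, then $Z$ attains its infimum on $\mathcal U$.*

(b) *For real $t$, each connected component of $\{Z<t\}$ contains a local minimizer of $Z$.*

*Proof.* We first show that, in both statements, minimizing sequences can be taken bounded. This is clear under (i).

Under (ii), intersect the polyhedra of $\mathcal W$ with the orthants and, in (a), with the polyhedra of $\mathcal U$. This gives finitely many pointed polyhedra. Let $Q$ be one of them, and let $w\in Q$ have $Z(w)<t$. On the pointed polyhedron $Q\cap\{w':Aw'=Aw\}$, the function $Z$ is concave and bounded below. From any nonvertex point one can therefore move along a segment to a face of smaller dimension without increasing $Z$. Hence a path on which $Z$ is nonincreasing joins $w$ to a vertex. These vertices are values of finitely many affine functions of $Aw$, and $Aw$ is bounded on $\{Z<t\}$. So they lie in a bounded set.

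Passing to a limit proves (a). In (b), the limit belongs to the component, because the component is closed in $\{Z<t\}$. By local connectedness the component is also open in $\mathcal F$, so the limit is a local minimizer. ∎

## 3. Spurious minimizers of arbitrary penalties.

### 3.1. Preliminary discussion of the main result.

Suppose that all local minimizers are accurate. Take the best point among those that reveal little about $S$. It is not a local minimizer, so a connected set of strictly better points leads from its vicinity to an accurate point.

Now append one observation whose residual changes sign on this set. The objective increases everywhere except on a hyperplane, and the hyperplane meets the set. Consequently, *global* minimization of the augmented objective still reveals part of $S$.

On the other hand, the extra observation can be chosen so that the augmented Gram matrix almost never allows this. The two facts together give Theorem 3.3.

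### 3.2. The assumptions.

Fix $\varepsilon\in(0,1)$ and $\lambda>0$, and assume

**(B)** $\ \sigma^2\le k\lambda^2/\varepsilon\ $ and $\ n\lambda^2\le(2-\varepsilon)\,(\sigma^2+\mathcal E(\lambda))\,\Lambda$.

Throughout this section, $p/k$ exceeds a sufficiently large constant depending only on $\varepsilon$. We call $w$ *accurate* if $\|w-x\|^2<\mathcal E(\lambda)-\varepsilon k\lambda^2$.

We make three reductions, each of which preserves (A).

- By rescaling, we take $\lambda=1$.
- We generate the positions by drawing $k$ disjoint random blocks of size $N\triangleq\lfloor p/k\rfloor$ and then drawing $i_j$ uniformly in block $j$. We condition on the blocks.
- We condition on the positions with $|a_j|>1$ and translate $w$ by the corresponding part of $x$. Those amplitudes are then replaced by zero, and their positions are redrawn.

We may therefore assume that $|a_j|\le1$ for all $j$, that $\mathcal E(1)=\|x\|^2$, and that the positions are independent.

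Put $\tau^2\triangleq\sigma^2+\|x\|^2$. By (B), $n\le4k\Lambda/\varepsilon\le p-k$. Almost surely, then, (2) has a feasible point that vanishes on $S$. If $\|x\|^2\le\varepsilon k$, no point is accurate, and Proposition 2.1 supplies an inaccurate local minimizer. So we assume that
$$\varepsilon k<\|x\|^2\le\tau^2\le\frac{2k}{\varepsilon},\qquad n+1\le\Bigl(2-\frac{5\varepsilon}6\Bigr)\tau^2\Lambda.\tag{3}$$

Let $\rho\triangleq2^{-11}\varepsilon^3$. For $J\subseteq\{1,\dots,k\}$ with $|J|\le\rho k$, write
$$x^J\triangleq\sum_{j\in J}a_j\mathbf e_{i_j},\qquad u^J\triangleq\frac{x-x^J}{\tau}.$$

### 3.3. A confounded experiment.

Let $(X,Y)$ be distributed as one row of $[A,y]$, and let $\zeta$ be an independent standard normal variable. Given the positions, *experiment $J$* consists of $n+1$ independent copies of $(X+\zeta u^J,Y)$.

**PROPOSITION 3.1.** *There is $c_0=c_0(\varepsilon)>0$ with the following property. Fix $J$ with $|J|\le\rho k$. If $\mathcal L$ is a list of at most $K$ coordinates computed by a Borel rule from experiment $J$, then*
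$$\mathbb P(|\mathcal L\cap S|>\rho k)\le2^{K+k+1}e^{-c_0k\Lambda}.$$

*Proof.* Given $Y$, the covariate is normal with mean $xY/\tau^2$ and covariance $I+\Delta_S$, where
$$\Delta_S=u^J(u^J)^T-\frac{xx^T}{\tau^2}=-\frac{x^Jx^T+(x-x^J)(x^J)^T}{\tau^2}.\tag{4}$$
In particular, $\|\Delta_S\|_F\le2\sqrt{\rho/\varepsilon}\le1/2$.

The response vector $\tilde y\in\mathbb R^{n+1}$ is independent of the positions. Condition on it, and rotate the sample so that $\tilde y$ lies along the first axis. The data become a row $z\sim\mathcal N(\beta x,I+\Delta_S)$, where $\beta\triangleq\|\tilde y\|/\tau^2$, and $n$ further independent rows with law $\mathcal N(0,I+\Delta_S)$.

Put $\theta\triangleq1-\varepsilon/8$. Since $\tau^2\beta^2$ is chi-square with $n+1$ degrees of freedom, (3) and Gaussian concentration give
$$\beta^2\le2\theta^2\log N\tag{5}$$
outside an event of probability $e^{-c(\varepsilon)k\Lambda}$. Assume (5).

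Let $\mathbb E_0$ denote expectation under standard normal data. A Gaussian integral shows that the density ratios of $\mathcal N(0,I+\Delta)$ and $\mathcal N(0,I+\Delta')$ to $\mathcal N(0,I)$ have inner product $\det(I-\Delta\Delta')^{-1/2}$. For $\Delta=\Delta'=\Delta_S$, this is at most $2$. By the Cauchy–Schwarz inequality, the probability in question is thus at most $\sqrt{2q}$, where $q$ is the same probability when $z\sim\mathcal N(\beta x,I)$. It remains to bound $q$.

In this modified experiment the positions are independent given $z$. The posterior on block $j$ is proportional to
$$d_i\triangleq\exp\bigl(\beta a_jz_i-\beta^2a_j^2/2\bigr).$$
Let $\pi_j$ be its largest atom. The $\pi_j$ are independent, and by (5),
$$\mathbb E\pi_j=\frac1N\,\mathbb E_0\max_id_i\le\frac1N\bigl(N\,\mathbb E_0d_i^{1/\theta}\bigr)^\theta\le N^{-(1-\theta)^2}\triangleq e^{-t}.\tag{6}$$

Let $D_S$ be the density ratio of the remaining $n$ rows. For two choices of positions $S$ and $S'$, let $\Pi$ be the coordinate projection on $S\cap S'$. Then $\Pi\Delta_S\Pi=\Pi\Delta_{S'}\Pi$, and the nonzero eigenvalues of $\Delta_S\Delta_{S'}$ are those of $(\Pi\Delta_S\Pi)^2$. By (3) and (4),
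$$\log\mathbb E_0[D_SD_{S'}]\le n\|\Pi\Delta_S\Pi\|_F^2\le\frac{4n\rho k}{\tau^4}|S\cap S'|\le\frac{8\rho\Lambda}{\varepsilon}|S\cap S'|\le\frac t2|S\cap S'|.\tag{7}$$
The last inequality uses $t=(\varepsilon^2/64)\log N$ and $\log N\ge\Lambda/2$.

Let $\mathbb E_z$ denote averaging over independent $S,S'$ drawn from the posterior given $z$. The success probability given $z$ is
$$q(z)=\mathbb E_0\mathbb E_z\bigl[D_S\mathbf 1\{|\mathcal L\cap S|>\rho k\}\bigr].$$
Split the inner expectation according to the set $\mathcal L\cap S$, which has at most $2^K$ values. Two supports that give the same set share more than $\rho k$ positions. The Cauchy–Schwarz inequality and (7) yield
$$q(z)^2\le2^K\,\mathbb E_z\bigl[e^{t|S\cap S'|/2}\mathbf 1\{|S\cap S'|>\rho k\}\bigr]\le2^Ke^{-t\rho k/2}\prod_{j=1}^k(1+e^t\pi_j).$$
Averaging over $z$ and using (6), we get $q^2\le2^{K+k}e^{-t\rho k/2}$. The proposition follows. ∎

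### 3.4. One fictitious observation.

Let $(X_0,Y_0)$ be a fresh copy of $(X,Y)$. Let $\chi$ be the norm of an independent standard normal vector in $\mathbb R^{n+1}$. Append the row $(X_0+\chi u^J,Y_0)$ to $[A,y]$.

Given the positions, the Gram matrix of the augmented data has the same law as in experiment $J$. To see this, rotate the rows of that experiment so that the vector of its $n+1$ variables $\zeta$ lies along the last axis. This changes neither the Gram matrix nor the law of the genuine Gaussian rows.

The residual of the new observation is the affine function
$$\varphi_J(w)\triangleq\langle X_0,w\rangle-Y_0+\chi\langle u^J,w\rangle.$$
Let $Z_J$ be obtained from $Z$ by replacing $\|y-Aw\|^2$ with $\|y-Aw\|^2+\varphi_J(w)^2$. For both (1) and (2), the function $Z_J$ is determined by the augmented Gram matrix, and
$$Z_J\ge Z,\qquad\text{with equality wherever }\varphi_J=0.\tag{8}$$

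Fix an integer $M\ge\max(1/\rho,128/c_0)$ and put $K\triangleq Mk$. Let $\mathcal L(w)$ be the set of coordinates whose magnitude strictly exceeds the $K$th largest magnitude of $w$. Among the finitely many possible lists, let $\mathcal L_J$ minimize
$$\mathcal L\mapsto\inf\{Z_J(w):\mathcal L(w)=\mathcal L\},$$
with ties broken in a fixed order. This is a Borel rule, since each infimum is that of a jointly lower semicontinuous function over a $\sigma$-compact set. Proposition 3.1 therefore applies to $\mathcal L_J$.

**PROPOSITION 3.2.** *Fix the positions and $(A,y)$, outside the null event of subsection 3.2. If every local minimizer of $Z$ is accurate, then for some $J$ with $|J|\le\rho k$, the probability over $(X_0,Y_0,\chi)$ that $|\mathcal L_J\cap S|>\rho k$ is at least*
$$p_0\triangleq\tfrac1{11}\sqrt{\varepsilon/M}\;e^{-64k\Lambda/M}.$$

*Proof.* The set $\mathcal U\triangleq\{w:|\mathcal L(w)\cap S|\le\rho k\}$ is a finite union of closed polyhedral cones. Let $t\triangleq\inf_{\mathcal U}Z$. By (8), the desired event occurs whenever $\inf Z_J<t$. The case $t=+\infty$ can arise only for (1), and then the event is certain. Otherwise, Proposition 2.1 gives $w^0\in\mathcal U$ with $Z(w^0)=t$.

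Put
$$J\triangleq\{j:i_j\in\mathcal L(w^0)\},\qquad s(w)\triangleq\bigl(\|w-x\|^2+\sigma^2\bigr)^{1/2},\qquad\delta\triangleq2/\sqrt M.$$
Coordinates of $w^0$ outside $\mathcal L(w^0)$ have magnitude at most $\|w^0\|/\sqrt K$. Hence
$$|\langle x-x^J,w^0\rangle|\le\sqrt{k/M}\,\|w^0\|,\qquad|\langle x^J,w^0\rangle|\le\sqrt{\rho k}\,\|w^0\|.$$
It follows that $\|w^0-x\|^2\ge\|x\|^2-8\rho k+\|w^0\|^2/2$. Thus $w^0$ is not accurate, and so it is not a local minimizer. Also $s(w^0)>\|w^0\|/2$. By continuity, there is a nearby point $w^-$ with $Z(w^-)<t$ and
$$\langle x-x^J,w^-\rangle\le\delta\sqrt k\,s(w^-).\tag{9}$$

The component $\mathcal C$ of $\{Z<t\}$ that contains $w^-$ also contains a local minimizer $w^+$. Its accuracy means that $2\langle x,w^+\rangle>\|w^+\|^2+\varepsilon k$, whereas $2\langle x^J,w^+\rangle\le\|w^+\|^2+\rho k$. Since $s(w^+)\le\tau\le\sqrt{2k/\varepsilon}$ and $\delta\le\varepsilon^{3/2}/12$, we obtain
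$$\langle x-x^J,w^+\rangle\ge\varepsilon k/4\ge2\delta\sqrt k\,s(w^+).\tag{10}$$

The variable $\langle X_0,w\rangle-Y_0$ is centered normal with standard deviation $s(w)$. Write its values at $w^-$ and $w^+$ as
$$s(w^-)G\qquad\text{and}\qquad\gamma\,s(w^+)G+G',$$
where $G$ is standard normal, $|\gamma|\le1$, and $G'$ is centered normal and independent of $G$. Put $r\triangleq\delta\chi\sqrt k/\tau$. If $-2r\le G\le-r$ and $G'\ge0$, then (9) and (10) give
$$\varphi_J(w^-)\le0\le\varphi_J(w^+).$$
In that case $\varphi_J$ vanishes somewhere on the connected set $\mathcal C$, and (8) gives $\inf Z_J<t$.

Given $\chi$, this happens with probability at least $re^{-2r^2}/(2\sqrt{2\pi})$. With probability at least $1/3$ we have $1\le\chi^2\le4(n+1)$, and then $\delta^2\varepsilon/2\le r^2\le8\delta^2k\Lambda$ by (3). These estimates give the bound $p_0$. ∎

**THEOREM 3.3.** *For each $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds for all $n,k\ge1$ and $p\ge Ck$. Under* (A) *and* (B)*, with probability at least $1-e^{-ck\Lambda}$, problem* (1) *has a local minimizer $w$ with*
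$$\|w-x\|^2\ge\mathcal E(\lambda)-\varepsilon k\lambda^2.$$
*The same statement holds for problem* (2).

*Proof.* Let $\Phi$ be the sum, over all $J$ with $|J|\le\rho k$, of the conditional probabilities in Proposition 3.2. Proposition 3.1 gives
$$\mathbb E\Phi\le2^{(M+2)k+1}e^{-c_0k\Lambda}.$$
If all local minimizers are accurate, then $\Phi\ge p_0$. By Markov's inequality and the choice of $M$,
$$\mathbb P(\Phi\ge p_0)\le11\sqrt{M/\varepsilon}\;2^{(M+2)k+1}e^{-c_0k\Lambda/2}.$$
This is at most $e^{-c_0k\Lambda/4}$ when $p/k$ is large enough. ∎

*Remark.* By a union bound, the conclusion holds simultaneously for any prescribed family of $e^{ck\Lambda/2}$ penalties, with probability at least $1-e^{-ck\Lambda/2}$. Selecting the penalty or its parameters from such a family after seeing the data does not remove the spurious minimizer.

## 4. A dc penalty that attains the bound.

We now consider sequences of problems satisfying

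**(C)** $\ k\to\infty$, $\ p/k\to\infty$, $\ n/(2k\Lambda)\to\alpha\in(0,\infty)$, $\ \sigma^2/k\to\sigma_0^2<\infty$, and $\max_j|a_j|\le L$ for a fixed $L$.

Put $b\triangleq2\Lambda/n$, so that $bk\to1/\alpha$. In this section we also assume the reverse of (B) above a fixed level $\lambda_0\in(0,L)$. That is, for some fixed $\varepsilon\in(0,1)$,
$$(1+\varepsilon)\,b\,(\sigma^2+\mathcal E(\lambda))\le\lambda^2\qquad\forall\,\lambda\ge\lambda_0.\tag{11}$$

### 4.1. The construction.

Let $\delta>0$ be a small constant and let $\tau_0^2\triangleq\sigma^2+\|x\|^2$. Define
$$m_\lambda(z)\triangleq\sum_i\bigl[\lambda^2-(\lambda-|z_i|)_+^2\bigr],\qquad\kappa(\lambda)\triangleq\sum_j\bigl[(|a_j|-\delta)_+^2-\lambda^2\bigr]_++\delta k\lambda,$$
$$Q(w)\triangleq\min\Bigl\{\frac pn\|w-z\|^2+m_\lambda(z)+\kappa(\lambda)\ :\ \|z\|\le3L\sqrt k,\ \lambda_0\le\lambda\le L\Bigr\},$$
and
$$P_\delta(w)\triangleq\frac np\,\min\bigl\{Q(w),\ \tau_0^2+2\delta Lk+\delta\|w\|^2\bigr\}.\tag{12}$$

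The function $\|w\|^2-P_\delta(w)$ is a pointwise maximum of affine functions and one convex quadratic. So $P_\delta$ is dc. It is also coercive and invariant under signed permutations.

Each part has a purpose. The function $m_\lambda$ is MCP, and $\kappa$ drives its threshold down to $\lambda_0$. The quadratic term in $Q$ lets the penalty measure the residual of $z$. The second branch in (12) then removes the stationary solutions whose residual is too large.

### 4.2. Gaussian estimates.

Let $\mathcal V$ be the span of $\xi$ and the columns of $A_S$, and put
$$\mathsf N(u)\triangleq\sqrt b\,\|u\|_1+\Lambda^{-1/4}\|u\|.$$
All $o(\cdot)$ terms below are uniform in the vectors involved. The constants $C$ do not depend on $\delta$.

**LEMMA 4.1.** *Fix $C_0>0$. Under* (C)*, the following hold with probability tending to one.*

(a) *In operator norm, $AA^T=p(I+o(1))$ and $[A_S,\xi]^T[A_S,\xi]=n(I+o(1))$. Every column of $A$ has squared norm at most $(1+o(1))n$.*

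(b) *For all $g\in\mathcal V$ and $T\subseteq S^c$ with $|T|\le C_0k$,*
$$\operatorname{dist}(g,\operatorname{range}A_T)^2\ge(1-o(1))\,e^{-b|T|}\|g\|^2.$$

(c) *For all $g\in\mathcal V$ and all $u$ vanishing on $S$,*
$$|\langle g,Au\rangle|\le(1+o(1))\sqrt n\,\|g\|\,\mathsf N(u),\qquad\bigl|\,\|Au\|-\sqrt n\,\|u\|\,\bigr|\le C\sqrt n\,\mathsf N(u).$$

*Proof.* Part (a) follows from the standard bounds on Gaussian singular values and norms [18], because $k+\log p=o(n)$ and $n=o(p)$. For the other parts, condition on $\mathcal V$.

For (b), fix a unit vector $g$ and a set $T$ of size $f\ge1$. The squared distance has the law $\mathrm{Beta}((n-f)/2,f/2)$. By [5, Lemma 2.2], it is at most $t<1-f/n$ with probability at most
$$t^{(n-f)/2}(en/f)^{f/2}.$$
Take $t=e^{-bf-\zeta}$ with $\zeta>0$ fixed. The bound becomes $\exp(-f\Lambda-\zeta n/2+o(n))$. There are at most $e^{f\Lambda+k}$ sets $T$, and the unit sphere of $\mathcal V$ has a $\zeta$-net of size $e^{o(n)}$. Take a union bound and let $\zeta$ tend to zero slowly.

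For (c), let $U$ be the unit ball of $\mathsf N$ in $\mathbb R^{S^c}$. Its Euclidean radius is at most $\Lambda^{1/4}$. A standard normal vector $G$ satisfies
$$\mathbb E\sum_i\bigl(|G_i|-\sqrt{2\Lambda}\bigr)_+^2\le pe^{-\Lambda}=k.$$
Splitting each $G_i$ at the level $\sqrt{2\Lambda}$, we obtain
$$\omega\triangleq\mathbb E\sup_{u\in U}\langle G,u\rangle\le\sqrt n+\Lambda^{1/4}\sqrt k=(1+o(1))\sqrt n.$$
The Chevet–Gordon inequality [10] bounds the expected supremum of $\langle g,Au\rangle$, over unit $g\in\mathcal V$ and $u\in U$, by $\omega+\Lambda^{1/4}\sqrt{k+1}$. The matrix deviation inequality [18, Theorem 9.1.1] bounds $\mathbb E\sup_{u\in U}\bigl|\,\|Au\|-\sqrt n\|u\|\,\bigr|$ by $C\omega$. Both suprema are $\Lambda^{1/4}$-Lipschitz functions of $A_{S^c}$, so Gaussian concentration completes the proof. ∎

We work on this event from now on. Define
$$V(\lambda)\triangleq\sigma^2+\sum_j\min(a_j^2,\lambda^2).$$
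The next lemma shows that coordinates outside $S$ cost more than they gain.

**LEMMA 4.2.** *For all $\lambda\in[\lambda_0,L]$ and $z\in\mathbb R^p$,*
$$\frac1n\|y-Az\|^2+\lambda^2\|z\|_0\ge V(\lambda)+\frac{\varepsilon\lambda^2}2\|z_{S^c}\|_0-o(k).$$

*Proof.* Put $f\triangleq\|z_{S^c}\|_0$ and $j\triangleq\|z_S\|_0$. Since $V(\lambda)\le\tau_0^2$, the claim is immediate if $\lambda_0^2f\ge2\tau_0^2$. So we may assume that $f=O(k)$.

Order the amplitudes by decreasing magnitude, and let $\omega_j\triangleq\sigma^2+\sum_{l>j}a_l^2$. By Lemma 4.1(a) and (b), the left side is at least
$$e^{-bf}\omega_j+\lambda^2(j+f)-o(k).$$
Put $b'\triangleq(1+\varepsilon)b$ and $m\triangleq\lceil f/(1+\varepsilon)\rceil$. Then $e^{-bf}\ge(1-b')^m$ and $f-m\ge\varepsilon f/2-1$. It therefore suffices to show that
$$H(j,m)\triangleq(1-b')^m\omega_j+\lambda^2(j+m)\ge V(\lambda).$$

This is clear for $m=0$, so let $m\ge1$. If $j<k$ and $|a_{j+1}|>\lambda$, then (11) at the level $|a_{j+1}|$ gives $\omega_{j+1}\le(1-b')\omega_j$. Hence $H(j,m)\ge H(j+1,m-1)$. Otherwise, (11) at the level $\lambda$ gives $b'\omega_j\le\lambda^2$, and Bernoulli's inequality yields $H(j,m)\ge H(j,0)$. Induction on $m$ finishes the proof. ∎

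### 4.3. Accuracy of the d-stationary solutions.

**THEOREM 4.3.** *Assume* (C) *and* (11)*, and fix a sufficiently small $\delta>0$. With probability tending to one, every d-stationary solution $w$ of* (1) *with $\mathcal W=\mathbb R^p$ and $P=P_\delta$ satisfies*
$$\|w-x\|^2\le\mathcal E(\lambda_0+\delta)+o(k).$$

*Proof.* We use one consequence of d-stationarity. If a smooth function majorizes $P_\delta$ and equals it at $w$, then its sum with the loss has zero gradient at $w$.

*Step 1: the active branch.* Suppose that the second branch of (12) is active. Then $w$ is a ridge estimator, so $\|w\|^2\le\|y\|^2/\lambda_{\min}(AA^T)$. Taking $z=0$ and $\lambda=L$ gives $Q(w)\le\tau_0^2+\delta Lk+o(k)$. This is below the second branch, a contradiction.

So the first branch is active. Let $(z,\lambda)$ attain $Q(w)$, and put $r\triangleq y-Az$. Stationarity and Lemma 4.1(a) give
$$w-z=\frac{A^T\hat r}p,\qquad\hat r\triangleq p(AA^T+nI)^{-1}r,\qquad\|\hat r-r\|=o(\|r\|).$$
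Consequently, $\frac pn\|w-z\|^2=(1+o(1))\|r\|^2/n$.

Now compare the two branches, using $\|w\|^2\le18L^2k+2\|w-z\|^2$. We find that $\|r\|^2/n=O(k)$ and $\|w-z\|^2=o(k)$. Since $\kappa(\lambda)\ge\tau_0^2-V(\lambda)-2\delta Lk$, the same comparison gives
$$\frac1n\|r\|^2+m_\lambda(z)\le V(\lambda)+C\delta k.\tag{13}$$

*Step 2: a rough bound.* Write $z=z_S+u$ with $u$ vanishing on $S$. Independently round each $z_i$ with $|z_i|<\lambda$ to $\lambda\operatorname{sign}(z_i)$ with probability $|z_i|/\lambda$, and to zero otherwise. The rounding is unbiased and has variance $\lambda|z_i|-z_i^2$.

By the bound on the column norms, the expected left side of Lemma 4.2 at the rounded vector is at most $\|r\|^2/n+(1+o(1))m_\lambda(z)$. That lemma and (13) give
$$\sum_i\min(|u_i|,\lambda)\le C\delta k.$$
In particular, at most $C\delta k$ entries of $u$ exceed $\lambda$ in magnitude. Since $\|u\|=O(\sqrt k)$, we get $\|u\|_1\le C\sqrt\delta\,k$, and thus $\mathsf N(u)\le C\sqrt{\delta k}$.

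Put $g\triangleq y-Az_S\in\mathcal V$ and $\tau^2\triangleq\sigma^2+\|z_S-x\|^2$. Since $r=g-Au$, Lemma 4.1(a) and (c) give $\|r\|^2/n\ge\tau^2+\|u\|^2-C\sqrt\delta\,k$. By (13),
$$\|u\|^2+\sum_{i\in S}B_i\le C\sqrt\delta\,k,\qquad B_i\triangleq(z_i-x_i)^2+m_\lambda(z_i)-\min(x_i^2,\lambda^2)\ge0.$$

Let $\eta\triangleq\delta^{1/4}$. We always have $(z_i-x_i)^2\le x_i^2+B_i$. If $|x_i|>\lambda+\eta$, then $(\lambda-|z_i|)_+\le\frac\lambda{\lambda+\eta}|z_i-x_i|$, so that $B_i\ge\frac\eta{\lambda+\eta}(z_i-x_i)^2$. Therefore
$$\|u\|\le C\eta\sqrt k,\qquad\|z_S-x\|^2\le\mathcal E(\lambda+\eta)+C\eta k.\tag{14}$$

*Step 3: the coordinates outside $S$.* For small $\delta$, (14) gives $\|z\|<3L\sqrt k$. Put $q\triangleq\frac pn(w-z)=A^T\hat r/n$. The optimality of $z$ in $Q(w)$ yields
$$q_i=\operatorname{sign}(z_i)\,(\lambda-|z_i|)_+\ \text{ if }z_i\ne0,\qquad|q_i|\le\lambda\ \text{ if }z_i=0.\tag{15}$$
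Let $\mu\triangleq\sum_i|u_i|\max(\lambda,|u_i|)$, which dominates both $\lambda\|u\|_1$ and $\|u\|^2$. By (15) and Lemma 4.1(c),
$$\begin{aligned}\mu=\langle u,q\rangle+\|u\|^2&=\frac{\langle Au,g\rangle}n+\|u\|^2-\frac{\|Au\|^2}n+o(k)\\&\le(\tau+C\|u\|)\,\mathsf N(u)+o(k)\\&\le\frac{\sqrt b\,(\tau+C\|u\|)}\lambda\,\mu+o(k).\end{aligned}$$
By (11) and (14), the last coefficient of $\mu$ is at most $(1+\varepsilon)^{-1/2}+C\eta$. This is less than one for small $\delta$. Hence $\mu=o(k)$, so $\|u\|^2=o(k)$ and $\mathsf N(u)=o(\sqrt k)$.

*Step 4: the threshold.* Lemma 4.1(a) and (c) now give
$$z_i+q_i=x_i+d_i\quad(i\in S),\qquad\|d\|^2=o(k).$$
By (15), either $|z_i|\ge\lambda$ and $z_i=x_i+d_i$, or else $|x_i+d_i|\le\lambda$ and $z_i$ lies between $0$ and $x_i+d_i$. Only $o(k)$ indices have $|d_i|\ge\delta$. So all but $o(k)$ of the indices with $|x_i|\ge\lambda+\delta$ have $|z_i|\ge\lambda$.

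The left derivative of $m_\lambda(z)+\kappa(\lambda)$ with respect to $\lambda$ is therefore
$$2\sum_i\min(|z_i|,\lambda)-2\lambda\,\#\{j:|a_j|\ge\lambda+\delta\}+\delta k\ \ge\ \delta k-o(k)>0.$$
Since $\lambda$ is a minimizer over $[\lambda_0,L]$, it equals $\lambda_0$.

The same two alternatives show that $(z_i-x_i)^2=d_i^2$ when $|z_i|\ge\lambda_0$, and that $(z_i-x_i)^2\le x_i^2+d_i^2$ otherwise. Summing gives $\|z-x\|^2\le\mathcal E(\lambda_0+\delta)+o(k)$. Together with $\|w-z\|^2=o(k)$, this proves the theorem. ∎

## 5. The exact limit and its specializations.

Suppose now that the empirical distribution of the $|a_j|$ converges weakly to $\nu$, and let $e(\lambda)$ be as in section 1. With $\sup\emptyset=0$, define
$$\psi(\lambda)\triangleq\frac{\sigma_0^2+e(\lambda)}{\lambda^2},\qquad\lambda_-\triangleq\sup\{\lambda>0:\psi(\lambda)>\alpha\},\qquad\lambda_*\triangleq\sup\{\lambda>0:\psi(\lambda)\ge\alpha\}.$$
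The function $\psi$ is right-continuous, has only upward jumps, and vanishes at infinity. Hence $\lambda_*$ is the largest root of $\alpha\lambda^2=\sigma_0^2+e(\lambda)$.

**THEOREM 5.1.** *Assume* (C) *and let $\eta>0$.*

(a) *For every sequence of pairs $(\mathcal W,P)$ satisfying* (A)*, with probability tending to one, problem* (1) *has a local minimizer with*
$$\|w-x\|^2/k\ge e(\lambda_-)-\eta.$$
*The same holds for* (2).

(b) *There is a sequence of coercive dc penalties on $\mathbb R^p$ such that, with probability tending to one, every d-stationary solution of* (1) *satisfies*
$$\|w-x\|^2/k\le e(\lambda_*)+\eta.$$

(c) *For all but countably many $\alpha$, we have $\lambda_-=\lambda_*$.*

*Proof.* For (a), the case $\lambda_-=0$ follows from Proposition 2.1, so let $\lambda_->0$. By right-continuity, each point of $\{\psi>\alpha\}$ is the left endpoint of an interval in that set. Thus $\psi(\lambda_-)\le\alpha$, and $\lambda_-$ is approached from below by points $\lambda$ with $\psi(\lambda)>\alpha$ that are not atoms of $\nu$. This also rules out a jump of $e$ at $\lambda_-$. At each such $\lambda$ we have $\mathcal E(\lambda)/k\to e(\lambda)$, and (B) eventually holds for any sufficiently small $\varepsilon$. Apply Theorem 3.3.

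For (b), choose $\lambda_0>\lambda_*$ and $\delta>0$ with $e(\lambda_0+\delta)<e(\lambda_*)+\eta$. Enlarge $L$ if necessary. Upper semicontinuity gives $\sup_{\lambda\ge\lambda_0}\psi(\lambda)<\alpha$. Weak convergence gives $\limsup\mathcal E(\lambda_k)/k\le e(\lambda)$ whenever $\lambda_k\to\lambda$. Hence (11) eventually holds for some $\varepsilon>0$. Apply Theorem 4.3, decreasing $\delta$ as needed.

For (c), note that $\lambda_-(\alpha)\le\lambda_*(\alpha)\le\lambda_-(\alpha')$ whenever $\alpha'<\alpha$. The two values therefore agree at every continuity point of the monotone function $\lambda_-$. ∎

### 5.1. Equal magnitudes.

Taking $\lambda=1$ in Theorem 3.3, and $\sigma_0/\sqrt\alpha<\lambda_0<\lambda_0+\delta<1$ in Theorem 4.3, gives an abrupt transition.

**COROLLARY 5.2.** *Suppose that $|a_j|=1$ for all $j$. Let $p\ge C(\varepsilon)k$, $\sigma^2\le k/\varepsilon$, and*
$$n\le(2-\varepsilon)(k+\sigma^2)\log(p/k).$$
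*Then every formulation satisfying* (A) *has, with probability at least $1-e^{-ck\Lambda}$, a local minimizer with $\|w-x\|^2\ge(1-\varepsilon)\|x\|^2$. Conversely, under* (C) *with $\alpha>1+\sigma_0^2$, some dc penalty has $\|w-x\|^2=o(\|x\|^2)$ at all its d-stationary solutions, with probability tending to one.*

For $\sigma=0$, this is the threshold of $\ell_1$ minimization [6]. So in the worst case over $k$-sparse vectors, no penalty in [1], and no other penalty satisfying (A), improves its leading constant without creating spurious local minimizers.

### 5.2. Unequal magnitudes.

Let $\sigma=0$ and $\nu(\{0\})=0$, and put
$$\alpha_c(\nu)\triangleq\max_{\lambda>0}\int_{[0,\lambda]}(t/\lambda)^2\,d\nu(t).$$
The maximum exists because the integral is upper semicontinuous in $\lambda$ and vanishes at both ends of $(0,\infty)$.

By Theorem 5.1, an arbitrarily small relative error at all d-stationary solutions is attainable if $\alpha>\alpha_c(\nu)$, and is unattainable if $\alpha<\alpha_c(\nu)$. Clearly $\alpha_c(\nu)\le1$, with equality exactly when $\nu$ is a point mass. For magnitudes uniform on $[0,1]$, we have $\alpha_c=1/3$. The best penalty then needs one third of the observations that $\ell_1$ minimization needs for exact recovery.

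### 5.3. Some comments on the results.

Theorem 3.3 concerns landscapes, and it is not a hardness theorem. It does not exclude an algorithm that selects a good stationary solution from among bad ones.

Some restriction on how the penalty depends on the data is necessary, since otherwise $P$ could be the distance to the output of an exhaustive search. We cover selection from exponentially large families, but not continuous dependence such as standardization of the columns.

Finally, the penalty (12) uses the list of magnitudes and the noise level. Its purpose is to show that the lower bound is exact, and we make no claim about its practical performance.

## 6. Concluding remarks and future work.

We have determined, for Gaussian sparse regression at sublinear sparsity, the best accuracy that any penalty can guarantee at all its d-stationary solutions. The dc class loses nothing against general continuous penalties. The common limit is the message passing fixed point, which can be far from what global minimization achieves.

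Two questions remain open. The first is whether one penalty can attain $e(\lambda_*)$ without knowledge of $\nu$ and $\sigma_0$. The second concerns proportional sparsity. Theorem 3.3 applies when $k/p$ is a small constant, but the exact limit at fixed $k/p$ is not determined here.

## REFERENCES

[1] M. Ahn, J.-S. Pang, and J. Xin, *Difference-of-convex learning: Directional stationarity, optimality, and sparsity*, SIAM J. Optim., 27 (2017), pp. 1637–1665.

[2] A.S. Bandeira, A. El Alaoui, S.B. Hopkins, T. Schramm, A.S. Wein, and I. Zadik, *The Franz–Parisi criterion and computational trade-offs in high dimensional statistics*, in Advances in Neural Information Processing Systems, 2022.

[3] M. Brennan and G. Bresler, *Reducibility and statistical-computational gaps from secret leakage*, in Proceedings of the Conference on Learning Theory, 2020.

[4] M. Celentano and A. Montanari, *Fundamental barriers to high-dimensional regression with convex penalties*, Ann. Statist., 50 (2022), pp. 170–196.

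[5] S. Dasgupta and A. Gupta, *An elementary proof of a theorem of Johnson and Lindenstrauss*, Random Structures Algorithms, 22 (2003), pp. 60–65.

[6] D.L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc., 22 (2009), pp. 1–53.

[7] J. Fan and R. Li, *Variable selection via nonconcave penalized likelihood and its oracle properties*, J. Amer. Statist. Assoc., 96 (2001), pp. 1348–1360.

[8] L. Feng and C.-H. Zhang, *Sorted concave penalized regression*, Ann. Statist., 47 (2019), pp. 3069–3098.

[9] D. Gamarnik and I. Zadik, *Sparse high-dimensional linear regression. Estimating squared error and a phase transition*, Ann. Statist., 50 (2022), pp. 880–903; see also arXiv:1711.04952.

[10] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985), pp. 265–289.

[11] P.-L. Loh and M.J. Wainwright, *Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima*, J. Mach. Learn. Res., 16 (2015), pp. 559–616.

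[12] J. Niles-Weed and I. Zadik, *The all-or-nothing phenomenon in sparse tensor PCA*, in Advances in Neural Information Processing Systems, 2020.

[13] G. Reeves, J. Xu, and I. Zadik, *The all-or-nothing phenomenon in sparse linear regression*, in Proceedings of the Conference on Learning Theory, 2019.

[14] E. Soubies, L. Blanc-Féraud, and G. Aubert, *A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem*, SIAM J. Imaging Sci., 8 (2015), pp. 1607–1639.

[15] K. Takeuchi, *Generalized Approximate Message-Passing for Compressed Sensing with Sublinear Sparsity*, preprint, arXiv:2409.06320, 2024.

[16] B. Tan, A. Yang, and C. Rush, *Spectral Dependence of Convex Regularization: Fundamental Limits under Right-Rotationally Invariant Designs*, preprint, arXiv:2608.07432, 2026.

[17] R. Tibshirani, *Regression shrinkage and selection via the lasso*, J. Roy. Statist. Soc. Ser. B, 58 (1996), pp. 267–288.

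[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[19] Z. Wang, H. Liu, and T. Zhang, *Optimal computational and statistical rates of convergence for sparse nonconvex learning problems*, Ann. Statist., 42 (2014), pp. 2164–2201.

[20] C.-H. Zhang, *Nearly unbiased variable selection under minimax concave penalty*, Ann. Statist., 38 (2010), pp. 894–942.

[21] Y. Zhang, M.J. Wainwright, and M.I. Jordan, *Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators*, Electron. J. Stat., 11 (2017), pp. 752–799.
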